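\documentclass{article}

\usepackage[round]{natbib}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=orange]{hyperref}
\usepackage{cleveref}
\usepackage[letterpaper,left=3cm,right=3cm,top=1in,bottom=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\hL}{\widehat{L}}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\logit}{logit}
\allowdisplaybreaks

\title{A Note on Paying for Confidence Once\\ in Monte Carlo PAC-Bayes Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  A PAC-Bayes certificate evaluated by Monte Carlo normally contains two confidence terms, one for the dataset and one for the posterior samples.
  This note shows that one is enough when every example receives its own posterior sample.
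  After a single pass the PAC-Bayes term can be deleted, and after \(n \ge 2\) passes the Monte Carlo term can be deleted if the KL divergence is multiplied by about \(n/(n-1)\), a factor which cannot be lowered.
  The worst case is also found exactly at finite sample sizes: always for the Laplace transform of the estimate, and under explicit conditions for the failure probability.
\end{abstract}

\section{Overview}

Let \(S = (Z_1, \dots, Z_m) \sim \mathcal{D}^m\) be a dataset, \(\ell \in [0,1]\) a loss and \(\pi\) a prior.
An arbitrary learning algorithm maps \(S\) to a posterior \(\rho\), with divergence \(\KL := \KL(\rho \| \pi)\).\footnote{All spaces are standard Borel and all maps are measurable.}
Write \(\ell(\rho, z) := \E_{H \sim \rho} \ell(H, z)\), so that the in-sample and out-of-sample Gibbs risks are \(L_S(\rho) := \frac1m \sum_j \ell(\rho, Z_j)\) and \(L(\rho) := \E_{Z \sim \mathcal{D}} \ell(\rho, Z)\).
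The same notation is used for a single hypothesis \(h\).

The in-sample risk can rarely be computed.
\citet{biggs22}, refining \citet{biggsguedj22}, estimates it from \(n\) passes over the data by
\[ \hL := \frac{1}{nm} \sum_{i=1}^n \sum_{j=1}^m \ell(H_{ij}, Z_j), \]
where the \(H_{ij}\) are i.i.d.\ from \(\rho\) given \(S\).
That work gives a Chernoff bound for \(\hL\) with \(S\) held fixed.
A certificate for \(L(\rho)\) then comes from a union bound with a PAC-Bayes inequality, as follows.

\begin{theorem}[\citealp{catoni07,biggs22}]\label{th:old}
  Fix \(\gamma > 0\) and \(\delta_1, \delta_2 \in (0,1)\). With probability at least \(1 - \delta_1 - \delta_2\),
  \[ \Psi_\gamma(L(\rho)) \le \gamma \kl^{-1}\left(\hL, \, \frac{1}{nm} \log\frac{1}{\delta_1}\right) + \frac{\KL + \log(1/\delta_2)}{m}. \]
  Here \(\Psi_\gamma(p) := -\log(1 - p + p e^{-\gamma})\), \(\kl(q,p)\) is the divergence between Bernoulli distributions, and \(\kl^{-1}(q, c)\) is the largest \(p \in [0,1]\) with \(\kl(q,p) \le c\).
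\end{theorem}

This pays for confidence twice, which is sometimes plainly wasteful.
If \(\rho = \pi\) and \(n = 1\), the sampled losses are i.i.d.\ with mean \(L(\rho)\), and one Chernoff bound covers both sources of randomness.
Learning \(\rho\) destroys the independence, and applying PAC-Bayes to the whole array \((H_{ij})\) would cost \(nm \cdot \KL\).
What is the right Chernoff bound for \(\hL\) when neither the dataset nor the posterior is fixed?

\paragraph{Joint analysis.}
It turns out that one of the two confidence terms can always be removed.

\begin{theorem}[Main Result]\label{th:new}
  Fix \(\gamma > 0\) and \(\delta \in (0,1)\). Each of the following holds with probability at least \(1{-}\delta\) over the dataset and the posterior samples.
  \begin{enumerate}
    \item[(a)] Fix \(q \in (0,1)\), and let \(U\) be the tangent at \(q\) to \(x \mapsto \kl^{-1}(x, \frac{1}{nm}\log\frac1\delta)\). Explicitly,
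    \[ U(x) = v + \frac{\lambda}{\theta}(x - q), \quad v = \kl^{-1}\Big(q, \frac{1}{nm}\log\frac1\delta\Big), \quad \lambda = \logit v - \logit q, \quad \theta = \frac{v - q}{v(1-v)}. \]
    If \(n = 1\), or more generally if \((n-1)\theta e^{\lambda} \le \gamma\), then
    \[ \Psi_\gamma(L(\rho)) \le \gamma \, U(\hL) + \frac{\KL}{m}. \]
    \item[(b)] If \(n \ge 2\), then
    \[ \Psi_\gamma(L(\rho)) \le \gamma \hL + \frac{1}{m} \left( \frac{n}{n-1} \, e^{2\gamma/n} \, \KL + \log\frac1\delta \right). \]
  \end{enumerate}
\end{theorem}

As in Catoni's bound, the parameters are chosen in advance.
When they suit the observed values, part (a) for a single pass reads
\[ L(\rho) \le \kl^{-1}\left( \kl^{-1}\Big(\hL, \frac1m \log\frac1\delta\Big), \, \frac{\KL}{m} \right), \]
with no confidence term in the outer inversion.
Part (b) lets \(\hL\) be used as though it were the exact in-sample risk.

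To compare the bounds, let \(m\) be large, \(\KL \le K\), \(t = \log(1/\delta)\) and \(\hL \approx p\).
Measure the distance from \(\hL\) to the certificate in units of \(\varepsilon_m := \sqrt{2p(1-p)/m}\).
\Cref{th:old} has width \(\sqrt{K + \log(1/\delta_2)} + \sqrt{\log(1/\delta_1)/n}\), while \Cref{th:new} has width
\[
  w_n(K, t) :=
  \begin{cases}
    \sqrt{K} + \sqrt{t/n} & \text{if } nK \ge (n-1)^2 t, \\[2pt]
    \sqrt{t + nK/(n-1)} & \text{otherwise.}
  \end{cases}
\]
Both branches are optimal, apart from the usual gap between a Chernoff bound and a normal quantile (\Cref{th:width}).
The gain is largest for small divergences, which are common with priors learned on part of the data.
For \(K = 1\) and \(\delta = 0.05\), Catoni's bound with the exact \(L_S(\rho)\) has width \(2.00\), and \Cref{th:new} reaches \(2.24\) in two passes.
\Cref{th:old} needs over a hundred passes to do the same, however \(\delta\) is divided.

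Separate confidence terms go back to \citet{langford01}.
They appear in the neural network certificates of \citet{dziugaite17} and \citet{perez21}, and in the sub-sampled bounds of \citet{lotfi24} and \citet{zhu26}.
A routine improvement is to multiply the two exponential moments in place of the union bound.
This gives the first branch of \(w_n\) when \(K \ge nt\), but otherwise only \(\sqrt{(1 + 1/n)(K + t)}\), which at \(K = 0\) and \(n = 1\) amounts to discarding half of the data.
The sharp result needs the fact that the two errors draw on the same variance.

The proof replaces the posterior by a sequence of predictable distributions, an idea taken from the online-to-PAC conversions of \citet{lugosi23}.
Their costs are linear in the posterior.
Ours are not, and are handled by an entropic proximal step \citep{chen93}.
A Gaussian relative of our moment bound is the inequality \(\E \exp \sup_x (G_x - \frac12 \operatorname{Var} G_x) \le \exp \E \sup_x G_x\) for centred Gaussian processes \citep[after McMullen]{vitale96}.

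\Cref{section:proof} proves \Cref{th:new}, and \Cref{section:worst} finds the worst cases.
\Cref{section:extension} gives a bound with no parameters and corrects the test set theorem of \citet{biggs22}.

\section{Proof of \Cref{th:new}}\label{section:proof}

Three standard facts are used throughout.
The first is the change of measure \(\E_\rho f \le \KL(\rho\|\pi) + \log \E_\pi e^f\).
The second is that \(\Psi_\gamma\) is increasing and convex, with
\begin{equation}\label{eq:dual}
  \Psi_\gamma(p) = \min_{x \in [0,1]} \{ \gamma x + \kl(x, p) \}.
\end{equation}
For \(p \in (0,1)\) the minimiser has \(\logit x = \logit p - \gamma\), and \(\Psi_\gamma'(p) = (p-x)/(p(1-p))\).
The third is the Bernoulli bound on moment generating functions: for \(\lambda > 0\) and \(a := 1 - e^{-\lambda}\),
\begin{equation}\label{eq:mgf}
  \E\big[ e^{-\lambda nm \hL} \,\big|\, S \big] \le \prod_{j=1}^m \big(1 - a\,\ell(\rho, Z_j)\big)^n = \exp\Big( -n \sum_{j=1}^m \Psi_\lambda(\ell(\rho, Z_j)) \Big).
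\end{equation}

The proof in \citet{biggs22} next replaces the means \(\ell(\rho, Z_j)\) by their average.
We keep them separate, since the slack in that step is what pays for the randomness of the data.
For \(\lambda, c > 0\), define
\[ F(u) := \max_{x \in [0,1]} \, (1 - ax)^n e^{-c \kl(x, u)}, \qquad u \in [0,1], \]
and let \(\bar F\) be its least concave majorant.
Part (a) follows from a moment bound in terms of \(\bar F\) (\Cref{th:moment}) and a condition under which \(\bar F = F\) (\Cref{th:concave}).

\begin{theorem}[Joint moment bound]\label{th:moment}
  Let \(\varphi : [0,1] \to \mathbb{R}\) be continuous, with \(\bar F \le e^{-\varphi}\) and \(e^{-\varphi/c}\) convex. Then
  \[ \E \exp\Big( m \, \E_{H \sim \rho} \varphi(L(H)) - \lambda nm \hL - c \, \KL \Big) \le 1. \]
\end{theorem}

\begin{proof}
  For a distribution \(\sigma\) on hypotheses, put \(J_z(\sigma) := \E_\sigma \varphi(L(H)) - n \Psi_\lambda(\ell(\sigma, z))\).
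  By \eqref{eq:mgf} it suffices to show that \(\E \exp( \sum_j J_{Z_j}(\rho) - c\,\KL) \le 1\).

  Fix a distribution \(\nu\) and a point \(z\). For \(y \in [0,1]\), let
  \[ \nu_y(dh) \propto \exp\Big( \frac{\varphi(L(h)) - n \Psi_\lambda'(y) \ell(h,z)}{c} \Big) \nu(dh). \]
  The map \(y \mapsto \ell(\nu_y, z)\) from \([0,1]\) to itself is continuous and non-increasing, so it has a unique fixed point \(y\).
  For this \(y\), set \(\nu^+ := \nu_y\) and \(T(\nu, z) := J_z(\nu^+) - c\,\KL(\nu^+ \| \nu)\).
  Bounding \(\Psi_\lambda\) below by its tangent at \(y = \ell(\nu^+, z)\) gives, for every \(\sigma\),
  \[ J_z(\sigma) \le J_z(\nu^+) + c \, (\E_\sigma - \E_{\nu^+}) \log\frac{d\nu^+}{d\nu} = T(\nu, z) + c \, \E_\sigma \log\frac{d\nu^+}{d\nu}. \]
  Let \(\pi_0 := \pi\), and let \(\pi_j\) be the update \(\nu^+\) of \(\nu = \pi_{j-1}\) at \(z = Z_j\).
  Summing over \(j\) and changing measure,
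  \[ \sum_{j=1}^m J_{Z_j}(\rho) \le \sum_{j=1}^m T(\pi_{j-1}, Z_j) + c \, \E_\rho \log\frac{d\pi_m}{d\pi} \le \sum_{j=1}^m T(\pi_{j-1}, Z_j) + c\,\KL. \]
  Since \(\pi_{j-1}\) depends only on \(Z_1, \dots, Z_{j-1}\), it remains to prove \(\E_{Z \sim \mathcal{D}} \, e^{T(\nu, Z)} \le 1\) for each fixed \(\nu\).

  Put \(C := \E_\nu e^{\varphi(L(H))/c}\) and \(\tilde\nu(dh) := C^{-1} e^{\varphi(L(h))/c} \nu(dh)\). Then
  \[ T(\nu, z) = c \log C - n \Psi_\lambda(\ell(\nu^+, z)) - c\,\KL(\nu^+ \| \tilde\nu). \]
  By data processing, \(\KL(\nu^+\|\tilde\nu) \ge \kl(\ell(\nu^+, z), \ell(\tilde\nu, z))\), and so \(e^{T(\nu,z)} \le C^c F(\ell(\tilde\nu, z))\).
  Jensen's inequality, first for \(\bar F\) and then for \(e^{-\varphi/c}\), now yields
  \[ \E \, e^{T(\nu, Z)} \le C^c \bar F(L(\tilde\nu)) \le \big( C e^{-\varphi(L(\tilde\nu))/c} \big)^c \le \big( C \, \E_{\tilde\nu} e^{-\varphi(L(H))/c} \big)^c = 1. \qedhere \]
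\end{proof}

\begin{theorem}[Concavity]\label{th:concave}
  If \((n-1) c \le n e^{-\lambda}\), then \(F\) is concave. In particular it is always concave when \(n = 1\).
\end{theorem}

\begin{proof}
  Let \(G(x,u) := n \log(1 - ax) - c \kl(x,u)\), which is strictly concave in \(x\).
  For \(u \in (0,1)\) its maximiser \(x\) lies in \((0,1)\), depends smoothly on \(u\), and satisfies
  \[ \logit u - \logit x = \mu := \frac{na}{c(1 - ax)}. \]
  Write \(s = x(1-x)\), \(r = u(1-u)\), \(d = u - x > 0\) and \(b = c\mu^2 s/n\). At the maximiser,
  \[ G_u = -\frac{cd}{r}, \qquad G_{uu} = -\frac{c(d^2 + s)}{r^2}, \qquad G_{xu} = \frac{c}{r}, \qquad G_{xx} = -\frac{c(1+b)}{s}. \]
  Therefore
  \[ r^2 \frac{F''}{F} = r^2 \Big( G_u^2 + G_{uu} - \frac{G_{xu}^2}{G_{xx}} \Big) = c(c-1) d^2 - \frac{c^2 \mu^2 s^2}{n(1+b)}. \]
  With \(\zeta := n(1 - 1/c)\), we must show that \(\zeta(1+b) \le (\mu s/d)^2\).

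  Since \(1 - x \le 1 - ax\), we have \(\mu(1-x) \le na/c\), and hence \(b \le a \mu x \le \mu x\).
  The hypothesis rearranges to \(\zeta \le 1 - na/c\), so \(\zeta \le 1 - \mu(1-x) \le 1\). Thus
  \[ \zeta(1+b) \le \zeta + b \le 1 - \mu + 2\mu x. \]
  On the other side, \(\logit u = \logit x + \mu\) gives \(s/d = x + 1/(e^\mu - 1)\).
  Using \(y^2 \ge 2y - 1\) and \(\mu/(e^\mu - 1) \ge 1 - \mu/2\),
  \[ (\mu s/d)^2 \ge 2\mu x + \frac{2\mu}{e^\mu - 1} - 1 \ge 1 - \mu + 2\mu x. \]
  This proves concavity on \((0,1)\).
  It extends to \([0,1]\) because \(F(u) \ge (1 - au)^n\), with equality at both endpoints.
\end{proof}

\begin{proof}[Proof of \Cref{th:new}(a)]
  Take \(c := n\theta/\gamma\), so that \(F\) is concave by \Cref{th:concave}.
  By \eqref{eq:dual}, \(\Psi_\lambda(v) = \lambda q + \frac{1}{nm}\log\frac1\delta\) and \(\Psi_\lambda'(v) = \theta\).
  The tangent to \(\Psi_\lambda\) at \(v\), followed by \eqref{eq:dual}, gives
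  \[ -\log F(u) = \min_x \{ n\Psi_\lambda(x) + c \kl(x,u) \} \ge n\Psi_\lambda(v) - n\theta v + c\,\Psi_\gamma(u) =: \varphi(u). \]
  Here \(e^{-\varphi/c}\) is affine, so \Cref{th:moment} applies.
  Also \(\E_\rho \varphi(L(H)) \ge \varphi(L(\rho))\) by convexity.
  Since \(c\gamma\,U(\hL) = n\theta v + n\lambda(\hL - q)\), the conclusion is
  \[ \E \exp\Big( c \, \big[ m\Psi_\gamma(L(\rho)) - m\gamma\,U(\hL) - \KL \big] \Big) \le \delta. \]
  Markov's inequality gives the claim, even with a strict inequality.
\end{proof}

Part (b) uses the same sequential scheme with a different update.

\begin{proof}[Proof of \Cref{th:new}(b)]
  Let \(\lambda := \gamma/n\), \(a := 1 - e^{-\lambda}\) and \(\beta := (n-1)e^{-\lambda}\). Define
  \[ A_j(h) := 1 - a\,\ell(h, Z_j), \qquad B(h) := e^{-\Psi_\gamma(L(h))/n}, \]
  both of which lie in \([e^{-\lambda}, 1]\).
  Convexity of \(x \mapsto (1-ax)^n\) gives \(\E_{Z_j} A_j(h)^n \le B(h)^n\).
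  Starting from \(\pi_0 := \pi\), set
  \[ M_j := \left( \frac{\E_{\pi_{j-1}}[A_j^n B^{1-n}]}{\E_{\pi_{j-1}} B} \right)^{1/n}, \qquad \pi_j(dh) \propto e^{\beta (A_j(h)/M_j - B(h))} \, \pi_{j-1}(dh). \]
  Then \(\E[M_j^n \mid Z_1, \dots, Z_{j-1}] \le 1\).
  As \(M_j\) is a weighted power mean of \(A_j/B\), it is at least \(e^{-\lambda}\), and so \(A_j/M_j \le e^\lambda\).

  For \(0 < y \le e^\lambda\) and \(0 < B \le 1\), we claim that
  \[ e^{\beta(y - B)} \le 1 + \frac{\beta}{n} \big( y^n B^{1-n} - B \big). \]
  The two sides agree at \(y = B\), and their derivatives in \(y\) are \(\beta e^{\beta(y-B)}\) and \(\beta (y/B)^{n-1}\).
  Because \((n-1)\log y - \beta y\) increases on \((0, e^\lambda]\), the latter is the larger for \(y > B\) and the smaller for \(y < B\). This proves the claim.

  Taking \(y = A_j/M_j\) and averaging shows that \(\E_{\pi_{j-1}} e^{\beta(A_j/M_j - B)} \le 1\).
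  The product of these normalising constants is \(\E_\pi \exp(\beta \sum_j (A_j/M_j - B))\), so by change of measure
  \[ \sum_{j=1}^m \E_\rho [ A_j/M_j - B ] \le \KL/\beta. \]
  Let \(\bar B := e^{-\Psi_\gamma(L(\rho))/n}\), so that \(\bar B \ge \E_\rho B \ge e^{-\lambda}\) by Jensen's inequality.
  From \(\log y \le y - 1\),
  \[ n \sum_{j=1}^m \log \frac{\E_\rho A_j}{M_j \bar B} \le \frac{n}{\bar B} \sum_{j=1}^m \Big( \frac{\E_\rho A_j}{M_j} - \bar B \Big) \le \frac{n \, \KL}{\bar B \beta} \le c\,\KL, \qquad c := \frac{n}{n-1} e^{2\lambda}. \]
  Together with \eqref{eq:mgf} this gives
  \(\E \exp( m\Psi_\gamma(L(\rho)) - m\gamma\hL - c\,\KL ) \le \E \prod_j M_j^n \le 1\).
  Markov's inequality finishes the proof.
\end{proof}

\section{Worst Cases}\label{section:worst}

A \emph{problem} means a choice of spaces, loss, data distribution, prior and learning algorithm.
All of our lower bounds use the following family.

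Take finitely many types \(i\), with probabilities \(\alpha_i\) and parameters \(u_i, x_i \in [0,1]\).
A data point consists of a type and an independent uniform label from \(\{1, \dots, R\}\).
Hypotheses are all binary functions of the data point, and \(\ell(h,z) = h(z)\).
Under \(\pi\) the values \(h(z)\) are independent, and are Bernoulli\((u_i)\) at points of type \(i\).
The posterior is the same, except that \(x_i\) replaces \(u_i\) at the points of \(S\).
If \(I_j\) is the type of \(Z_j\), then
\begin{equation}\label{eq:example}
  \KL \le \sum_{j=1}^m \kl(x_{I_j}, u_{I_j}), \qquad \Big| L(\rho) - \sum_i \alpha_i u_i \Big| \le \frac{m}{R}.
\end{equation}
The labels in \(S\) are distinct with probability at least \(1 - m^2/R\).
Given such an \(S\), the losses of posterior samples on \(Z_j\) are Bernoulli\((x_{I_j})\), independently across samples and examples.

This family shows that \Cref{th:moment} loses nothing, for any \(m\) and \(n\).

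\begin{theorem}[Exact Laplace transform]\label{th:laplace}
  For all \(\lambda, c > 0\) and \(p \in (0,1)\), with the supremum taken over all problems,
  \[ \sup \, \E\Big[ e^{-\lambda nm \hL - c\,\KL} \, \mathbf{1}\{L(\rho) \ge p\} \Big] = \bar F(p)^m. \]
\end{theorem}

\begin{proof}
  The function \(\bar F\) is positive, concave and largest at \(0\), so \(-\log \bar F\) is convex and non-decreasing.
  Let \(\varphi\) be a supporting line to it at \(p\).
  Then \(\E_\rho \varphi(L(H)) \ge -\log \bar F(p)\) whenever \(L(\rho) \ge p\), and \Cref{th:moment} gives the upper bound.

  Conversely, take types with \(\sum_i \alpha_i u_i = p' > p\), and let \(x_i\) attain the maximum defining \(F(u_i)\).
  For large \(R\), \eqref{eq:example} shows that the expectation is at least \((1 - m^2/R)(\sum_i \alpha_i F(u_i))^m\).
  The supremum of \(\sum_i \alpha_i F(u_i)\) over such types is \(\bar F(p')\), which tends to \(\bar F(p)\) as \(p' \downarrow p\).
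\end{proof}

We turn to the failure probability itself.

\begin{theorem}[Worst-case failure probability]\label{th:tail}
  Let \(0 < v < p < 1\), \(K = m\kl(v,p)\) and \(N = nm\), and let \(0 \le k < Nv\) be an integer.
  Let \(\mathsf{P}\) be the supremum of
  \[ \Pr\big( N\hL \le k, \ \KL \le K, \ L(\rho) \ge p \big) \]
  over all problems with \(\ell \in \{0,1\}\), and let \(Y \sim \operatorname{Binomial}(N, v)\).
  \begin{enumerate}
    \item[(i)] Always \(\mathsf{P} \ge \Pr(Y \le k)\).
    \item[(ii)] If \(n = 1\), then \(\mathsf{P} \le e^{-m \kl(k/m, \, v)}\).
    \item[(iii)] Put \(\gamma := \logit p - \logit v\) and \(\eta := \E[v - Y/N \mid Y \le k]/(v(1-v))\).
    If \(n\eta \le \gamma\) and \(\Pr(Y \le k) \, e^{\eta(Nv - k - 1)} \ge 1\), then \(\mathsf{P} = \Pr(Y \le k)\).
  \end{enumerate}
\end{theorem}

\begin{proof}
  For (i), use one type, with \(u > p\) and with \(x < u\) solving \(\kl(x,u) = \kl(v,p)\).
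  Let \(R \to \infty\) and then \(u \downarrow p\), so that \(x \to v\).

  For (ii), take \(q \in (k/m, v)\) and \(\delta = e^{-m\kl(q,v)}\), with \(\gamma\) as in (iii).
  On the event in question,
  \[ \gamma\,U(\hL) + \KL/m \le \gamma v + \kl(v,p) = \Psi_\gamma(p) \le \Psi_\gamma(L(\rho)). \]
  Its probability is therefore at most \(\delta\), by the strict form of \Cref{th:new}(a). Let \(q \downarrow k/m\).

  For (iii), let \(Q(x) := \Pr(\operatorname{Binomial}(N,x) \le k)\).
  This is the survival function of \(\operatorname{Beta}(k+1, N-k)\), so it is log-concave, and differentiation gives \((\log Q)'(v) = -N\eta\).
  \citet[Theorem 4]{hoeffding56} states that a sum of \(N\) independent Bernoulli variables with total mean \(Nx \ge k+1\) is at most \(k\) with probability at most \(Q(x)\). Hence
  \[ \Pr(N\hL \le k \mid S) \le Q(v) \, e^{N\eta(v - L_S(\rho))} \]
  when \(N L_S(\rho) \ge k+1\).
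  This also holds when \(N L_S(\rho) < k+1\), since the right side is then at least one.

  Now let \(W := \exp(m\Psi_\gamma(L(\rho)) - m\gamma L_S(\rho) - \KL)\).
  It has \(\E W \le 1\), by convexity, change of measure and \(\E \, e^{-\gamma\ell(h,Z)} \le e^{-\Psi_\gamma(L(h))}\).
  If \(\KL \le K\) and \(L(\rho) \ge p\), then \(e^{m\gamma(v - L_S(\rho))} \le W\) by \eqref{eq:dual}.
  The probability in question is thus at most \(Q(v) \, \E W^{n\eta/\gamma} \le Q(v)\), because \(0 < n\eta/\gamma \le 1\).
\end{proof}

Under the conditions of (iii), the exactly optimal acceptance threshold comes from inverting a binomial tail and then applying \(\kl^{-1}(\cdot, K/m)\).
These conditions are mild.
If \(m \to \infty\) with \(n\), \(p\) and \(K\) fixed and \(\Pr(Y \le k) \to 0.05\), the central limit theorem shows that they eventually hold whenever \(K \ge 2.2\,n\).
For one pass and smaller \(K\) we have only (i) and (ii), which agree at \(k = 0\) and otherwise differ by the slack in the binomial Chernoff bound.

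The lower bound (i) is not caused by the design of \(\hL\).
In the one-type problem with distinct labels, any scheme which inspects \(N\) losses of posterior samples on training examples, adaptively or not, sees only \(N\) i.i.d.\ Bernoulli variables.

Finally, we justify the widths quoted in the overview.

\begin{theorem}[Optimal width]\label{th:width}
  Fix \(n\), \(K > 0\), \(p \in (0,1)\) and \(\delta \in (0, \frac12)\), and let \(m \to \infty\).
  Let \(t = \log(1/\delta)\), and let \(z\) be the upper \(\delta\)-quantile of the standard normal distribution.
  \begin{enumerate}
    \item[(i)] With suitable parameters, \Cref{th:new} certifies \(L(\rho) \le \hL + (w_n(K,t) + o(1))\varepsilon_m\) whenever \(\KL \le K\) and \(\hL = p + O(m^{-1/2})\).
    \item[(ii)] There are problems with \(\KL \le K\) and \(L(\rho) = p + O(m^{-2})\) for which \((L(\rho) - \hL)/\varepsilon_m\) has a normal limit with upper \(\delta\)-quantile \(w_n(K, z^2/2)\).
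  \end{enumerate}
\end{theorem}

\begin{proof}
  For (i), take \(\gamma = 2g/(m\varepsilon_m)\) with \(g > 0\).
  Uniformly in \(x\), \(\Psi_\gamma(x) = \gamma x - \gamma^2 x(1-x)/2 + O(\gamma^3)\).
  So if \(y \to p\), the inequality \(\Psi_\gamma(x) \le \gamma y + C/m\) implies
  \[ x \le y + \Big( \frac{g}{2} + \frac{C}{2g} + o(1) \Big) \varepsilon_m. \]
  Part (b) with \(g^2 = t + nK/(n-1)\) now gives the second branch.
  In part (a), take \(q = p\).
  Then \(v - p \sim \varepsilon_m \sqrt{t/n}\), \(\lambda/\theta \to 1\) and \(\theta e^\lambda/\gamma \to \sqrt{t/n}/g\).
  Hence \(U(\hL) = \hL + (\sqrt{t/n} + o(1))\varepsilon_m\), and every \(g > (n-1)\sqrt{t/n}\) is eventually allowed.
  Letting \(g\) decrease slowly to \(\sqrt K\) gives the first branch.

  For (ii), fix \(\omega \in (0,1]\) and take \(R = m^3\).
  Let \(u_1 \le p \le u_2\) be the roots of \(u(1-u) = \omega p(1-p)\), weighted to have mean \(p\).
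  Let \(x_i < u_i\) solve \(\kl(x_i, u_i) = K/m\), so that \(u_i - x_i \sim \varepsilon_m\sqrt{\omega K}\).
  The average of the \(n\) losses on one example has variance tending to \((1 - \omega + \omega/n)\,p(1-p)\).
  By the central limit theorem for bounded arrays, the limit is normal with upper \(\delta\)-quantile
  \[ \sqrt{\omega K} + \sqrt{t'(1 - \omega + \omega/n)}, \qquad t' := z^2/2. \]
  The choice \(\omega = 1\) gives the first branch of \(w_n(K, t')\).
  If \(nK < (n-1)^2 t'\), put \(K' := nK/(n-1)\) and \(\omega := \frac{n}{n-1} \cdot \frac{K'}{K' + t'} < 1\), which gives \(\sqrt{K' + t'}\).
\end{proof}

Since \(z^2/2 \sim t\) as \(\delta \to 0\), the factor \(n/(n-1)\) in \Cref{th:new}(b) cannot be lowered.
A smaller factor would contradict (ii) for \(K = (n-1)^2 z^2/(2n)\) and small \(\delta\).

\section{Untuned Bounds and Test Sets}\label{section:extension}

Most certificates in practice use the PAC-Bayes-kl inequality, which has no parameters to choose.
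With \(\delta\) divided evenly, its outer inversion contains the logarithm of the product of \(2\sqrt m\) and \(2/\delta\).
After one pass, the product can be replaced by a maximum.

\begin{theorem}[Untuned one-pass bound]\label{th:untuned}
  Let \(n = 1\), \(m \ge 8\) and \(\delta \in (0,1)\). With probability at least \(1{-}\delta\),
  \[ L(\rho) \le \kl^{-1}\left( \kl^{-1}\Big(\hL, \frac1m \log\frac2\delta\Big), \, \frac{\KL + \log\max\{2\sqrt m, \, 2/\delta\}}{m} \right). \]
\end{theorem}

\begin{proof}
  Put \(t := \log(2/\delta)\) and \(\Delta := \log\max\{2\sqrt m, 2/\delta\}\).
  \citet{maurer04} shows that \(\E \, e^{m\kl(L_S(h), L(h))} \le 2\sqrt m\) for each \(h\).
  By convexity and change of measure,
  \[ W := \exp\big( m\kl(L_S(\rho), L(\rho)) - \KL - \Delta \big), \]
  taken to be zero if \(\KL = \infty\), has mean at most one.

  Condition on \(S\) and write \(p = L(\rho)\).
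  The bound cannot fail if \(\KL = \infty\).
  Nor can it fail if \(\KL < \infty\) and \(p = 1\), since \(W < \infty\) then forces \(L_S(\rho) = 1\).
  In any remaining case where failure is possible, there are \(0 < q < v < p < 1\) with \(m\kl(v,p) = \KL + \Delta\) and \(m\kl(q,v) = t\), and failure implies \(\hL < q\).
  Define \(\lambda\) and \(\theta\) from \(q\) and \(v\) as in \Cref{th:new}, and let \(\gamma := \logit p - \logit v\).

  We first check that \(\theta \le \gamma\).
  The functions \(f(y) := \kl(v - yv(1-v), v)\) and \(g(y) := \log(1 - v + ve^y) - yv\) vanish at zero, as do their derivatives. On \([0, \theta]\),
  \[ \frac{f''(y)}{v(1-v)} = \frac{1}{(1 + yv)(1 - y(1-v))} \ge e^{y(1-2v)} \ge \frac{e^y}{(1 - v + ve^y)^2} = \frac{g''(y)}{v(1-v)}. \]
  So \(g(\theta) \le f(\theta) = \kl(q,v) \le \kl(v,p) = g(\gamma)\), and \(g\) is strictly increasing on \([0, \infty)\).

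  By \eqref{eq:dual}, \(\gamma(v - L_S(\rho)) \le \kl(L_S(\rho), p) - \kl(v,p)\).
  Markov's inequality, \eqref{eq:mgf} and the tangent to \(\Psi_\lambda\) at \(v\) then give
  \[ \Pr(\hL < q \mid S) \le e^{-t} e^{m\theta(v - L_S(\rho))} \le e^{-t} W^{\theta/\gamma} \le e^{-t}(1 + W). \]
  The mean of the right side is at most \(2e^{-t} = \delta\).
\end{proof}

A test set corresponds to \(\KL = 0\), where \(w_n(0,t) = \sqrt t\) for every \(n\), so further passes bring no worst-case gain.
This conflicts with \citet[Theorem 5]{biggs22}, which states that \(L(\rho) \le \kl^{-1}(\hL, \frac{1}{nm}\log\frac1\delta)\) with probability \(1{-}\delta\) for a fixed \(\rho\).
That statement is false for \(n \ge 2\), because losses which share a test point are dependent.
To see this, let \(\rho\) be a point mass with binary loss and risk \(p \in (1 - \delta^{1/(nm)}, \, 1 - \delta^{1/m})\).
The bound fails whenever \(\hL = 0\), which has probability \((1-p)^m > \delta\).
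It becomes correct with \(\frac1m\log\frac1\delta\) in place of \(\frac{1}{nm}\log\frac1\delta\), by the Chernoff bound for the \(m\) per-example averages.
The main, in-sample theorem of that work is unaffected.

\end{document}
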